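# A Short Analysis of the Prefix Algorithm for Dispersion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Remote-pseudoforest problem asks for $p$ of $n$ points in a metric space whose nearest neighbor distances have the largest possible sum. Chandra and Halldórsson showed that, for $p\le n/2$, their PREFIX algorithm has performance ratio $\Theta(\log p)$ for this problem and, when $p$ is even, for Remote-matching. We give a short, self-contained proof of this result. The upper bounds, which originally relied on an approximation theorem for remote spanning trees, follow from the pigeonhole principle, with smaller constants. The lower bounds follow from one instance with two clusters, on which every execution of the algorithm performs poorly.

**Index Terms:** Dispersion, Diversity Maximization, Approximation Algorithms.

## 1 Introduction

Suppose that you keep $p$ beehives and may place them at any of $n$ sites. Each colony competes mostly with the colony closest to it, so you would like the distances from the hives to their nearest neighbors to be large in total.

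Chandra and Halldórsson [3] gave the first algorithm with a nontrivial guarantee for this task, called PREFIX. Their main result determines its performance ratio within a constant factor. In this paper we give a simpler proof of that result, for the same algorithm and under the same assumptions.

**Dispersion formulations.** The input is a set $V$ of $n$ vertices, a distance function $d$ obeying the triangle inequality, and an integer $p$. As in [3], we assume throughout that $2\le p\le n/2$. The output is a set $P$ of $p$ vertices. In Remote-pseudoforest the goal is to maximize
$$\mathsf{pf}(P)=\sum_{x\in P}\ \min_{y\in P-\{x\}}d(x,y).$$
In Remote-matching, $p$ is even and the goal is to maximize $\mathsf{mat}(P)$, the minimum weight of a perfect matching on $P$. The *performance ratio* of an algorithm is the worst-case ratio of the optimal value to the value of its output.

**Related work.** The proof in [3] compares both objectives with minimum spanning trees. It then invokes the theorem of Halldórsson, Iwano, Katoh and Tokuyama [5] that the furthest-point greedy algorithm is 4-approximate for Remote-tree, which rests in turn on the Steiner ratio. The later account of the logarithmic bound for matching in [6, Section 4.1] also passes through spanning trees. The lower bound in [3] is proved on a graph of levels, blocks and binary labels, for one particular way of completing the solution.

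Better ratios are now known for other algorithms, with longer analyses. Bhaskara, Ghadiri, Mirrokni and Svensson [2] obtained a constant ratio for Remote-pseudoforest, for $p\le n/3$, by rounding a linear program. Mahabadi and Narayanan [6] obtained one for all $p$, using nets and dynamic programming. They also gave a randomized constant-ratio algorithm for Remote-matching when $p\le n/3$. Our subject is PREFIX, and we do not improve on these ratios.

We bound the optimum directly, by taking it apart one closest pair at a time, so that no trees are needed. Table 1 compares the outcome with [3]. Here $H_t=\sum_{i=1}^t 1/i\le 1+\ln t$.

| | Chandra and Halldórsson [3] | This paper |
|---|---|---|
| Upper bound, pseudoforest | $32H_p$ | $8(1+H_{p-1})$ |
| Upper bound, matching | $32H_p$ | $4(1+H_{p-1})$ |
| Size of the $\Omega(\log p)$ instance | $O(p^{3/2})$ | any $n\ge 2p$ |
| Executions shown to be poor | some | all |

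Table 1: The two analyses of PREFIX, for $p\le n/2$.

The ingredients are classical. The pigeonhole step (Lemma 2.1) is the one behind the factor 2 for the greedy algorithm in clustering [4] and in Remote-edge [7, 9]. Summing bounds on successive closest pairs is a standard method for point sets in the unit cube; see Avis [1] and Steele and Snyder [8]. The algorithm, the check that it is well defined, and inequality (4) are from [3], and we include their proofs. Our contribution is to replace the rest of the upper bound analysis by the closest pair argument, and to give the new lower bound instance.

**Overview of paper.** Section 2 fixes notation and derives what we need about the greedy algorithm. Section 3 states PREFIX and proves Theorems 3.1, 3.2 and 3.3, which imply Theorems 5.1, 5.2 and 5.3 of [3], respectively. Section 4 contains closing remarks.

## 2 Preliminaries

### 2.1 Notation

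Distances are symmetric and nonnegative. We assume that they are not all zero, since otherwise every solution is optimal. We write $d(v,X)=\min_{x\in X}d(v,x)$, and we let $OPT$ be an optimal set for the problem at hand.

### 2.2 The Greedy algorithm

GREEDY starts from any vertex $y_1$. Having chosen $Y_m=\{y_1,\dots,y_m\}$, it takes as $y_{m+1}$ an unchosen vertex furthest from $Y_m$, and it stops at $Y_p$. For $1\le m\le p-1$, put
$$r_m=d(y_{m+1},Y_m)=\max_{v\in V}d(v,Y_m). \tag{1}$$
The maximum cannot increase as $Y_m$ grows, so $r_1\ge r_2\ge\cdots$. Since $d(y_i,y_j)\ge r_{j-1}$ for $i<j$, it follows that
$$d(x,y)\ge r_m\quad\text{for all distinct }x,y\in Y_{m+1}. \tag{2}$$

**Lemma 2.1** *Let $1\le m\le p-1$. Among any $m+1$ vertices, some two are at distance at most $2r_m$.*

*Proof.* By (1), each of them is within $r_m$ of one of the $m$ vertices of $Y_m$. Two of them are therefore within $r_m$ of the same vertex. □

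## 3 Pseudoforest and Matching Problems

### 3.1 Upper Bounds

The algorithm picks some well separated greedy vertices and keeps all other selected vertices away from them.

**The PREFIX Algorithm** [3]**:**

*Step 1:* Run GREEDY, and choose $q\in\{1,\dots,p-1\}$ for which $w=q\,r_q$ is largest.

*Step 2:* For $i=1,\dots,q+1$, let the *sphere* $S_i$ consist of the vertices within $r_q/2$ of its center $y_i$. By (2), a vertex can qualify for several spheres only by being at distance exactly $r_q/2$ from their centers. Keep such a vertex in just one of them. Select the $z=\lfloor (q+1)/2\rfloor$ spheres with the fewest vertices, and call the set of their centers $Good$.

*Output* a set $PRE$ consisting of $Good$ and any $p-z$ vertices outside the selected spheres.

Since $w\ge r_1>0$, we have $r_q>0$, and each center lies in its own sphere. The spheres are disjoint, so the selected ones hold at most $zn/(q+1)\le n/2$ vertices. At least $n/2\ge p$ vertices thus remain to complete the output.

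**Theorem 3.1** *For $2\le p\le n/2$,* PREFIX *approximates* Remote-pseudoforest *within a factor of $8(1+H_{p-1})=O(\log p)$.*

*Proof.* Each vertex of $Good$ is the only vertex of $PRE$ in its sphere, so it is at distance at least $r_q/2$ from the rest of $PRE$. As $z\ge q/2$,
$$\mathsf{pf}(PRE)\ge z\,r_q/2\ge w/4. \tag{4}$$

Now take $OPT$ apart: while at least two vertices remain, delete one end of a closest remaining pair. By Lemma 2.1 and the choice of $q$, the vertex deleted when $m+1$ remain is within $2r_m\le 2w/m$ of another vertex of $OPT$. The final survivor is within $2w$ of the last vertex deleted. Hence
$$\mathsf{pf}(OPT)\le 2w+\sum_{m=1}^{p-1}\frac{2w}{m}=2w(1+H_{p-1})\le 8(1+H_{p-1})\,\mathsf{pf}(PRE).\qquad\square$$

For matchings, we delete both ends of the pair.

**Theorem 3.2** *For even $p$ with $2\le p\le n/2$,* PREFIX *approximates* Remote-matching *within a factor of $4(1+H_{p-1})=O(\log p)$.*

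*Proof.* In a perfect matching on $PRE$, an edge with one end in $Good$ weighs at least $r_q/2$, as above. An edge with both ends in $Good$ weighs at least $r_q$, by (2). Thus $\mathsf{mat}(PRE)\ge z\,r_q/2\ge w/4$.

In $OPT$, repeatedly match and delete a closest remaining pair. By Lemma 2.1, the edge chosen when $m+1$ vertices remain weighs at most $2r_m\le 2w/m$. Using $2/m\le 1/(m-1)+1/m$ for $m=3,5,\dots,p-1$, we get
$$\mathsf{mat}(OPT)\le 2w\Big(1+\frac13+\dots+\frac1{p-1}\Big)\le w(1+H_{p-1})\le 4(1+H_{p-1})\,\mathsf{mat}(PRE).\qquad\square$$

### 3.2 Lower Bounds

To show that the logarithm is necessary, we place nearly all of a good solution inside a sphere from which PREFIX takes only the center.

**Theorem 3.3** *For every $p\ge3$ and $n\ge 2p$, there is an instance with $n$ vertices on which every execution of* PREFIX *has ratio at least $H_p/4$ for* Remote-pseudoforest *and, if $p$ is even, at least $H_p/8$ for* Remote-matching. *For $n=2p$, these ratios are $\Omega(\log n)$.*

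*Proof.* Let $V$ consist of a cluster $A=\{a_1,\dots,a_{p-1}\}$ and a larger cluster $B$ of $n-p+1$ vertices. For $i\ne j$ and distinct $b,b'\in B$, put
$$d(a_i,a_j)=\frac1{\min(i,j)},\qquad d(b,b')=\frac1p,\qquad d(a_i,b)=3.$$
The two longest sides of any triangle are equal, so the triangle inequality holds.

Wherever GREEDY starts, $y_1$ and $y_2$ lie in different clusters and $r_1=3$. For $2\le m\le p-1$, the set $Y_{m+1}$ contains either two vertices of $B$ or at least $m$ vertices of $A$. In the latter case, two of these have index at least $m-1$. In both cases (2) gives $r_m\le 1/(m-1)$, so $m\,r_m\le2<r_1$.

Hence $q=z=1$, the two spheres are $A$ and $B$, and $A$ is selected. The output consists of one vertex of $A$ and $p-1$ vertices of $B$, so
$$\mathsf{pf}(PRE)=3+\frac{p-1}{p}<4\qquad\text{and, for even }p,\qquad \mathsf{mat}(PRE)=3+\frac{p-2}{2p}<4.$$

On the other hand, let $P$ consist of $A$ and one vertex of $B$. Each $a_i$ is at distance at least $1/i$ from all other vertices, so $\mathsf{pf}(P)\ge H_{p-1}+3\ge H_p$. An edge weighs at least the average of the nearest neighbor distances of its ends, so for even $p$ we also have $\mathsf{mat}(P)\ge\mathsf{pf}(P)/2\ge H_p/2$. □

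## 4 Discussion

For $p\le n/2$, we have derived the $\Theta(\log p)$ ratio of PREFIX for both problems from the triangle inequality and counting alone. The proof shows where the logarithm comes from. The optimum can collect at most $2w/m$ at step $m$ of the deletion process, while PREFIX secures $w/4$ from a single distance scale. The cluster $A$ attains the resulting harmonic sum within a constant factor.

Theorem 3.3 also shows that the ratio stays logarithmic if one tries all starting vertices, breaks ties in the best way, and chooses the last $p-z$ vertices optimally. It would be interesting to know whether the constant ratios of [2, 6] can be reached with an analysis as short as the one given here.
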